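\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,bbm}
\usepackage{fullpage,framed,xcolor}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\definecolor{shadecolor}{gray}{0.9}

\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\Hil}{\mathcal{H}}
\newcommand{\B}[1]{\mathcal{L}(#1)}
\newcommand{\iden}{\mathbbm{1}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\im}{\operatorname{im}}
\newcommand{\Ad}{\operatorname{Ad}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dKK}{d_{\mathrm{KK}}}
\newcommand{\dB}{d_{\mathrm{B}}}
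\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\scA}{\mathscr{A}}
\newcommand{\scB}{\mathscr{B}}
\newcommand{\scX}{\mathscr{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Learning peripheral algebras of faithful quantum channels\\ at the Heisenberg limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A faithful quantum channel, meaning one with a full-rank invariant state, acts reversibly on a matrix algebra and eventually erases everything else. This peripheral algebra contains all of its noiseless subsystems and conserved quantities. We show that the algebra, and the dynamics on it, can be learned from black-box access at the Heisenberg limit. In dimension $d$, given an upper bound $t$ on the mixing time and ideal ancillas and control, $O(td^2(1/\eps+\log^9 d))$ uses suffice for accuracy $\eps$ in operator norm. The noise and the block structure of the algebra are otherwise unknown. We prove a lower bound of $\Omega(td^2/\eps)$, so the cost is optimal in all three parameters for $\eps\leq c/\log^9d$. In comparison, tomography of a general channel takes $\Theta(d^4/\eps^2)$ uses. We also determine, up to universal constants, the number of uses needed to discriminate any two faithful idempotent channels with constant error. It is $1/(\dKK+\dB^2)$, where $\dKK$ is the Kadison--Kastler distance of their algebras and $\dB$ is their Bures distance. We give applications to tomography of idempotent channels and to GNS-symmetric dynamics.
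\end{abstract}

\tableofcontents

\section{Introduction}

When a quantum channel $\Phi$ is applied many times, the information that survives is described by an idempotent channel, the peripheral projection $\cP_\Phi$. If $\Phi$ has a full-rank invariant state, then $\scA_\Phi=\im(\cP_\Phi^*)$ is a $*$-algebra on which $\Phi^*$ acts as an automorphism $\alpha_\Phi$. The pair $(\scA_\Phi,\alpha_\Phi)$ records the decoherence-free subspaces, noiseless subsystems, conserved quantities and persistent oscillations of the dynamics \cite{KLV,BNPV,Wolf}.

Singh and Bergh \cite{SB} studied the discrimination of two known idempotent channels $\cP,\cQ$ with full-rank invariant states. They found single-letter Stein exponents and a strong converse when $\im(\cQ^*)\subseteq\im(\cP^*)$. The strong converse has since been proved for general channels \cite{GJL,WY,SS}. They also observed that the Stein exponent is infinite as soon as this inclusion fails, however slightly. This suggests that the algebra is far easier to observe than the other parameters of a noisy channel. An infinite exponent, however, does not say how many uses are needed to tell two algebras apart, and it says nothing about finding an algebra for which no candidates are given. We answer both questions.

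Given a classical description of $\Phi$, its peripheral algebra can be computed by linear algebra \cite{CK,BNPV,WBJ}. Obtaining such a description to accuracy $\eps$ takes $\Theta(d^4/\eps^2)$ uses in general \cite{MB,CGOYZ}. Mahler et al.\ \cite{Mahler} identify decoherence-free subspaces with a factor of $d$ fewer measurement settings than standard tomography, and the inference of decoherence-free algebras from data is studied in \cite{TKP}. We are not aware of an earlier bound for this task that has Heisenberg scaling $1/\eps$, or of a matching lower bound.

The closest earlier result is due to Haah, Kothari, O'Donnell and Tang \cite{HKOT}, who proved that learning a \emph{unitary} channel takes $\Theta(d^2/\eps)$ uses; see \cite{HLY} for a parallel protocol. For classes of channels specified by their Kraus rank, this scaling extends only to the boundary regime in which the Stinespring isometry is itself unitary \cite{CGOYZ}. In the presence of noise, Heisenberg scaling can be restored by error correction. This is well understood for local estimation in a known model \cite{DCS,ZZPJ,ZJ,GZJD}, and it has been used to learn the Hamiltonian terms of a Lindbladian that are disjoint from its dissipator \cite{Romanov}. Our problem has two further difficulties. The unknown object is the algebra that specifies which errors must be corrected, and the noise may destroy almost all of the input in a single use.

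\subsection*{Summary of main results}

Our main result says that the reversible part of a noisy channel can be learned as cheaply as a unitary, apart from a factor of the mixing time and an additive term that does not depend on the accuracy.

\begin{shaded}
\begin{theorem*}
Let $\Phi$ be an unknown channel in dimension $d\geq2$ that has a full-rank invariant state, and let $t$ be a known upper bound on its mixing time (see Definition~\ref{def:mixing}).
\begin{enumerate}
\item The pair $(\scA_\Phi,\alpha_\Phi)$ can be learned to accuracy $\eps$ in operator norm, with probability at least $3/4$, from
\[
O\Big(\frac{t\,d^2}{\eps}+t\,d^2\log^9 d\Big)
\]
uses of $\Phi$ (see Theorem~\ref{theorem:learning}).
\item For $\eps\leq1/200$, every strategy needs $\Omega(td^2/\eps)$ uses in the worst case. This holds even if $\Phi$ is unital and self-adjoint and only $\scA_\Phi$ is requested (see Theorem~\ref{theorem:lower}).
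\end{enumerate}
\end{theorem*}
\end{shaded}

The constants are universal. In particular, they do not depend on the Kraus rank, on the block dimensions, or on the smallest eigenvalue of the invariant state. Unitary and idempotent channels both have mixing time $1$. Without a full-rank invariant state, Heisenberg scaling can fail (see Remark~\ref{remark:faithful}). We count only channel uses and make no claim about running time. We do not know whether the factor $\log^9d$ can be removed.

Our second result concerns binary discrimination. It requires neither an inclusion of algebras nor a common invariant state.

\begin{shaded}
\begin{theorem*}
Let $\cP\neq\cQ$ be idempotent channels, each with a full-rank invariant state. The number of uses needed to discriminate them with error probability $1/3$ is, up to universal constant factors,
\[
\frac{1}{\dKK(\im(\cP^*),\im(\cQ^*))+\dB(\cP,\cQ)^2},
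\]
for both parallel and adaptive strategies (see Theorem~\ref{theorem:binary}). Here $\dKK$ is the Kadison--Kastler distance and $\dB$ is the Bures distance.
\end{theorem*}
\end{shaded}

The learning strategy is a power method run twice, first on matrices and then on algebras. The first run produces random elements of $\scA_\Phi$, from which we obtain a rough estimate. The second run repeatedly replaces the estimate by its image under a power of $\Phi^*$. The key step is to measure this image with $O(d^2/\eps)$ uses. We do so with an error-correcting code, built from the current estimate, whose logical register holds a matrix in superposition.

\subsection*{Outline}
\begin{itemize}
\item Section~\ref{sec:prelim} recalls the structure of peripheral algebras and fixes the distances and the access model.
\item Section~\ref{sec:main} proves the two theorems above.
\item Section~\ref{sec:application} applies them to tomography of idempotent channels and to GNS-symmetric channels.
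\item The appendices prove three analytic lemmas used in Section~\ref{sec:main}.
\end{itemize}

\section{Preliminaries}\label{sec:prelim}

Throughout, $\Hil=\C^d$ with $d\geq2$, and $\B{\Hil}$ is the algebra of operators on $\Hil$. We write $\norm{\cdot}$, $\norm{\cdot}_2$, $\norm{\cdot}_1$ and $\norm{\cdot}_\diamond$ for the operator, Hilbert--Schmidt, trace and diamond norms, and $\Ad_U(X)=UXU^\dagger$. An \emph{algebra} is a unital $*$-subalgebra of a matrix algebra, $\scA'$ denotes the commutant of $\scA$, and a \emph{homomorphism} is a unital $*$-homomorphism. The letters $c,C$ denote positive universal constants that may change from line to line, and $O(\cdot)$ hides only such constants. For operators, $O(\cdot)$ refers to the operator norm. Logarithms are natural, and $\Lambda:=\log(8d)$.

\subsection{Peripheral Algebras}

We call a channel $\Phi:\B{\Hil}\to\B{\Hil}$ \emph{faithful} if it has a full-rank invariant state. Let $\cP_\Phi$ be the spectral projection of $\Phi$ onto its eigenvalues of modulus one. It is an idempotent channel that commutes with $\Phi$. If $\Phi$ is faithful, there are a decomposition $\Hil=\oplus_kD_k\otimes C_k$ and full-rank states $\delta_k$ on $C_k$ such that
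\begin{equation}\label{eq:structure}
\cP_\Phi=\bigoplus_k\id_{D_k}\otimes\cR_{\delta_k},\qquad
\scA_\Phi:=\im(\cP_\Phi^*)=\bigoplus_k\B{D_k}\otimes\iden_{C_k},
\end{equation}
where $\cR_\delta(X)=\Tr(X)\delta$. Moreover, $\alpha_\Phi:=\Phi^*|_{\scA_\Phi}$ is an automorphism of $\scA_\Phi$ \cite[Chapter 6]{Wolf}. We put $d_k=\dim D_k$. If $X_{kk}$ denotes the $k$-th diagonal block of $X$, then
\begin{equation}\label{eq:condexp}
\cP_\Phi^*(X)=\bigoplus_k\Tr_{C_k}\big[(\iden\otimes\delta_k)X_{kk}\big]\otimes\iden_{C_k}.
\end{equation}
In particular, $\cP_\Phi^*(Xa)=\cP_\Phi^*(X)a$ for $a\in\scA_\Phi$.

\begin{definition}\label{def:mixing}
The \emph{mixing time} $\tmix(\Phi)$ is the least integer $t\geq1$ such that $\norm{\Phi^t-\Phi^t\circ\cP_\Phi}_\diamond\leq1/2$.
\end{definition}

The mixing time is always finite. Since $\id-\cP_\Phi$ is idempotent and commutes with $\Phi$,
\begin{equation}\label{eq:mixing}
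\norm{\Phi^s-\Phi^s\circ\cP_\Phi}_\diamond\leq2^{-\lfloor s/t\rfloor}\qquad\text{for } s\geq t\geq\tmix(\Phi).
\end{equation}

Let $V:\Hil\to\Hil\otimes E$ be a Stinespring isometry of a channel $\Psi$. We abbreviate $(a\otimes\iden_E)V$ to $aV$. If $\Psi^*$ restricts to a homomorphism on an algebra $\scA$, then
\begin{equation}\label{eq:intertwine}
aV=V\Psi^*(a)\qquad\text{for all }a\in\scA.
\end{equation}
Indeed, the difference $T$ of the two sides satisfies $T^\dagger T=\Psi^*(a^\dagger a)-\Psi^*(a)^\dagger\Psi^*(a)=0$.

\subsection{Distances Between Algebras}

The \emph{Kadison--Kastler distance} $\dKK(\scA,\scB)$ is the Hausdorff distance, in operator norm, between the unit balls of $\scA$ and $\scB$ \cite{KK}. We write $\scA\subseteq_\gamma\scB$ if every contraction in $\scA$ is within $\gamma$ of an element of $\scB$. If this holds in both directions, rescaling shows that $\dKK(\scA,\scB)\leq2\gamma$. We need the finite-dimensional case of a theorem of Christensen.

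\begin{theorem}[{\cite[Theorem 4.3]{Christensen}; see also \cite[Theorem 2.6]{RWW}}]\label{theorem:christensen}
If $\scA\subseteq_\gamma\scB$ with $\gamma<1/100$, then there is a unitary $U$ such that $U\scA U^\dagger\subseteq\scB$ and $\norm{U-\iden}\leq150\gamma$.
\end{theorem}

If $\dKK(\scA,\scB)<1/100$, the theorem applies in both directions. Hence $\dim\scA=\dim\scB$, and the inclusion is an equality.

\begin{definition}
The \emph{graph} of a homomorphism $\beta:\scB\to\B{\Hil}$, where $\scB\subseteq\B{\Hil}$, is the algebra $\Gamma(\beta)=\{b\oplus\beta(b):b\in\scB\}$ on $\Hil\oplus\Hil$. For two such homomorphisms, possibly with different domains, we put
\begin{equation}
\dist(\alpha,\beta):=\dKK(\Gamma(\alpha),\Gamma(\beta)).
\end{equation}
\end{definition}

Let $\scA$ be the domain of $\alpha$. Then $\dist(\alpha,\beta)\leq\eps$ says that for each contraction $a\in\scA$ there is a contraction $b\in\scB$ with $\norm{a-b}\leq\eps$ and $\norm{\alpha(a)-\beta(b)}\leq\eps$, and vice versa. If $\alpha=\Psi^*|_{\scA}$ for a channel $\Psi$, the triangle inequality gives
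\begin{equation}\label{eq:dist-bound}
\dKK(\scA,\scB)\leq\dist(\alpha,\beta)\leq\dKK(\scA,\scB)+\sup_{b\in\scB,\,\norm b\leq1}\norm{\Psi^*(b)-\beta(b)}.
\end{equation}

\subsection{Adaptive and Parallel Strategies}

An \emph{adaptive} strategy interleaves uses of the unknown channel with arbitrary known operations on the system and a noiseless memory. A \emph{parallel} strategy applies all uses at once to a joint input. Neither has access to the environment of the channel.

It is convenient to write bipartite vectors as operators. An operator $T:\Hil\to\mathcal K$ stands for the vector $d^{-1/2}\sum_iT\ket i\otimes\ket i$, whose second factor is a reference system. The inner product and the vector norm become
\begin{equation}
\langle S,T\rangle=\frac1d\Tr(S^\dagger T),\qquad |T|=\langle T,T\rangle^{1/2}.
\end{equation}
Sending half of $S\in\B{\Hil}$ through the channel produces $VS$. A linear isometry defined on $\B{\Hil}$ is an allowed operation on the output and the reference. It acts on $VS$ by acting on each component $(\iden\otimes\bra j_E)VS$.

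We also use the standard \emph{majority trick}. Suppose that a procedure returns a point within $\eps$ of a target in a metric space, with probability at least $3/4$. Repeat it $O(\log(1/p))$ times and select an output that is within $2\eps$ of more than half of the outputs. The result is within $3\eps$ of the target, except with probability $p$.

\section{Main results}\label{sec:main}

Both main results rest on one observation: seen from a nearby algebra, a channel looks like correctable noise combined with a small Hamiltonian rotation.

For a homomorphism $\beta:\scB\to\B{\Hil}$, define
\begin{equation}\label{eq:twirls}
\cT(T)=\int uT\beta(u)^\dagger\,du,\qquad \cE(X)=\int\beta(u)X\beta(u)^\dagger\,du,
\end{equation}
where $du$ is the Haar measure on the unitary group of $\scB$. Here $T$ maps $\Hil$ to $\Hil$ or to $\Hil\otimes E$. The map $\cT$ is the orthogonal projection onto the \emph{intertwiners}, the operators $K$ with $bK=K\beta(b)$ for all $b\in\scB$. The map $\cE$ is the trace-preserving conditional expectation onto $\beta(\scB)'$. Both maps contract the operator norm and the trace norm, and
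\begin{equation}\label{eq:module}
\cT(KX)=K\cE(X)\qquad\text{for every intertwiner }K.
\end{equation}

\begin{lemma}\label{lemma:linearize}
Let $\Psi$ be a channel with Stinespring isometry $V$, and suppose that $\Psi^*$ restricts to a homomorphism $\alpha$ on some algebra. Let $\beta:\scB\to\B{\Hil}$ be a homomorphism with $\dist(\alpha,\beta)\leq\gamma\leq1/4$. Then $V=V_0+\Delta$, where $V_0$ is an isometric intertwiner and $\norm\Delta\leq4\gamma$. Moreover, there is a Hermitian $H$ with $\norm H\leq4\gamma$ such that
\begin{align}
V_0^\dagger\Delta&=iH-\tfrac12\Delta^\dagger\Delta,\label{eq:H}\\
\Psi^*(b)&=\beta(b)+i[\beta(b),H]+O(\gamma^2\norm b)\qquad\text{for all }b\in\scB.\label{eq:first-order}
\end{align}
\end{lemma}

\begin{proof}
For a unitary $u\in\scB$, choose $a$ with $\norm{a-u}\leq\gamma$ and $\norm{\alpha(a)-\beta(u)}\leq\gamma$. By \eqref{eq:intertwine}, $\norm{uV-V\beta(u)}\leq2\gamma$. Hence the intertwiner $V_1=\cT(V)$ is within $2\gamma$ of $V$, and its singular values lie in $[1-2\gamma,1]$. Since $V_1^\dagger V_1\in\beta(\scB)'$, the isometry $V_0=V_1(V_1^\dagger V_1)^{-1/2}$ is also an intertwiner. It is within $2\gamma$ of $V_1$.

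Expanding $V^\dagger V=\iden$ shows that the Hermitian part of $V_0^\dagger\Delta$ is $-\Delta^\dagger\Delta/2$. Writing its anti-Hermitian part as $iH$ gives \eqref{eq:H}. Finally,
\[
\Psi^*(b)=V^\dagger bV=\beta(b)+\beta(b)V_0^\dagger\Delta+\Delta^\dagger V_0\beta(b)+\Delta^\dagger b\Delta,
\]
which gives \eqref{eq:first-order}.
\end{proof}

\subsection{One vs One: Two Idempotent Channels}

Let $n_P(\cP,\cQ)$ and $n_A(\cP,\cQ)$ be the least numbers of uses for which a parallel, respectively adaptive, strategy has error probability at most $1/3$ under equal priors. The Bures distance of two states is $(2-2\norm{\sqrt\rho\sqrt\sigma}_1)^{1/2}$. The Bures distance $\dB(\cP,\cQ)$ of two channels is the largest Bures distance between their outputs on a common input, with a reference system allowed. It is a metric, and $\norm{\cP-\cQ}_\diamond\leq2\dB(\cP,\cQ)$.

\begin{theorem}\label{theorem:binary}
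Let $\cP\neq\cQ$ be faithful idempotent channels on $\B{\Hil}$. Put $\eps=\dKK(\im(\cP^*),\im(\cQ^*))$ and $\dB=\dB(\cP,\cQ)$. Then
\begin{equation}
\frac{c}{\eps+\dB^2}\leq n_A(\cP,\cQ)\leq n_P(\cP,\cQ)\leq\frac{C}{\eps+\dB^2}.
\end{equation}
\end{theorem}

\begin{proof}
Write $\scA=\im(\cP^*)$ and $\scB=\im(\cQ^*)$.

We begin with achievability. Repeating the best single input gives $n_P\leq C/\dB^2$. It remains to show that $n_P\leq C/\eps$ when $\eps>0$. For a contraction $a\in\scA$, the contraction $\cQ^*(a)\in\scB$ is within $\norm{\cP-\cQ}_\diamond$ of $a$, and likewise with the roles exchanged. Thus $\eps\leq2\dB$, and we may assume that $\eps$ is smaller than a suitable universal constant.

Apply Lemma~\ref{lemma:linearize} with $\Psi=\cQ$, $\alpha=\id_{\scB}$, $\beta=\id_{\scA}$ and $\gamma=\eps$. Here $\cE$ projects onto $\scA'$, and the components of $V_0$ lie in $\scA'$. Since $\dim\scA=\dim\scB$, Theorem~\ref{theorem:christensen} shows that $\scA\subseteq_{\gamma'}\scB$ forces $\eps\leq300\gamma'$. So some contraction $a\in\scA$ has $\norm{\cQ^*(a)-a}\geq\eps/300$. As $a$ commutes with $\cE(H)$, Eq.~\eqref{eq:first-order} gives $\norm{H-\cE(H)}\geq c\eps$. Hence there is a state $\rho_0$ such that, with $\rho_1=\cE(\rho_0)$,
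\[
\vartheta:=\Tr[H(\rho_0-\rho_1)]\quad\text{satisfies}\quad c\eps\leq|\vartheta|\leq8\eps.
\]

We now use a two-dimensional code of the kind introduced for metrology in \cite{ZZPJ}. Put $S_j=(d\rho_j)^{1/2}$. Because $\rho_0$ and $\rho_1$ agree on $\scA'$, there is a unitary $\cU$ on $\B{\Hil}$ with $\cU(KS_0)=KS_1$ for all $K\in\scA'$. Prepare
\[
\frac1{\sqrt2}\big(\ket0\otimes S_0^{\otimes m}+\ket1\otimes S_1^{\otimes m}\big),\qquad m=\lfloor\pi/|\vartheta|\rfloor.
\]
Use the channel once on each copy, apply $\cU^{\otimes m}$ controlled on $\ket0$, and measure the Pauli $X$ observable of the control qubit. For a channel with Stinespring isometry $V$, the outcome has mean $\operatorname{Re}z^m$, where $z=\langle VS_1,\cU(VS_0)\rangle$.

For $\cP$ we have $z=1$, since its Kraus operators lie in $\scA'$ by \eqref{eq:intertwine}. For $\cQ$, the identity $\cU(V_0S_0)=V_0S_1$ and \eqref{eq:H} give
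\[
z=1+\Tr(\rho_0V_0^\dagger\Delta)+\Tr(\rho_1\Delta^\dagger V_0)+O(\eps^2)=e^{i\vartheta}+O(\eps^2).
\]
Since $|z|\leq1$, it follows that $z^m=-1+O(\eps)$. This proves the upper bound.

For the converse, we may assume that $\eps<1/100$, since $n_A\geq1$. Choose a unitary $U$ with $U\scB U^\dagger=\scA$ and $\norm{U-\iden}\leq150\eps$, and put $\cQ_0=\Ad_U\circ\cQ\circ\Ad_{U^\dagger}$. The channels $\cQ$ and $\cQ_0$ have Stinespring isometries at distance at most $300\eps$. Hence $\dB(\cQ,\cQ_0)\leq300\eps$ and $\norm{\cQ-\cQ_0}_\diamond\leq600\eps$.

The channels $\cP$ and $\cQ_0$ have the form \eqref{eq:structure} for the same decomposition, with states $\delta_k$ and $\delta_k'$. Inputs supported in a single block show that
\[
F:=\min_k\big\lVert\sqrt{\delta_k}\sqrt{\delta_k'}\big\rVert_1\geq1-\tfrac12\dB(\cP,\cQ_0)^2.
\]
By Uhlmann's theorem, with an extra purifying qubit if needed, each pair $\delta_k,\delta_k'$ has purifications with overlap exactly $F$. Dilate each channel by moving the label $k$ and the input system $C_k$ to the environment and preparing the corresponding purification. The resulting isometries $W,W'$ satisfy $W^\dagger W'=F\iden$. The purified final states of any adaptive strategy with $n$ uses therefore have overlap $F^n$, and so have trace distance at most $\sqrt n\,\dB(\cP,\cQ_0)$.

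Discriminating $\cP$ from $\cQ$ with error $1/3$ requires trace distance at least $1/3$. Hence
\[
\tfrac13\leq\sqrt n\,(\dB+300\eps)+300n\eps\leq\sqrt{n\dB^2}+600n\eps,
\]
which gives $n(\eps+\dB^2)\geq c$.
\end{proof}

\subsection{One vs All: Learning the Peripheral Algebra}

\begin{theorem}\label{theorem:learning}
For all integers $d\geq2$, $t\geq1$ and all $\eps\in(0,1)$, there is an adaptive strategy with at most
\begin{equation}
C\,t\,d^2\Big(\frac1\eps+\log^9d\Big)
\end{equation}
channel uses that has the following property. For every faithful channel $\Phi$ on $\B{\Hil}$ with $\tmix(\Phi)\leq t$, with probability at least $3/4$, it returns an algebra $\scB\subseteq\B{\Hil}$ and an automorphism $\beta$ of $\scB$ such that
\begin{equation}
\dKK(\scA_\Phi,\scB)\leq\dist(\alpha_\Phi,\beta)\leq\eps.
\end{equation}
\end{theorem}

By the majority trick, the failure probability can be lowered to $p$ at the cost of a factor $O(\log(1/p))$. For the rest of this subsection, $\Phi$ is as in the theorem, and we write $\cP=\cP_\Phi$ and $\scA=\scA_\Phi$. If a step of the strategy asks for an object that does not exist, the strategy stops and fails.

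\subsubsection{Refining an estimate}

The code in Theorem~\ref{theorem:binary} measures one linear function of $H$. We now measure all of $H-\cE(H)$ at once. The logical register holds a matrix $X$, each channel use multiplies it by roughly the phase $e^{i\Tr(HX)/d}$, and a Fourier transform reveals the gradient of this phase. This readout is Jordan's gradient estimation \cite{Jordan}, which was applied to tomography with unitary oracles in \cite{ACGN}.

Here the phase is imperfect. An uncorrected error occurs with probability $O(\gamma^2)$ per use, so a run may contain many errors. We show that their combined effect on the estimate is nevertheless small in operator norm.

\begin{proposition}\label{prop:refine}
In the setting of Lemma~\ref{lemma:linearize}, suppose that $\beta$ is known, and let $C\gamma^2\leq\mu\leq1$. There is a parallel strategy with $m=\lceil d^2/\mu\rceil$ uses of $\Psi$ that returns a homomorphism $\beta':\scB\to\B{\Hil}$ such that, with probability at least $0.99$,
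\begin{equation}
\norm{\Psi^*(b)-\beta'(b)}\leq C\mu\norm b\qquad\text{for all }b\in\scB.
\end{equation}
\end{proposition}

\begin{proof}
Let $\scX$ be the real space of Hermitian matrices $X$ with $\cE(X)=0$, and let
\begin{equation}\label{eq:Omega}
\Omega=\{Z\in\scX+i\scX:\norm Z<1/2\}.
\end{equation}
For $Z\in\Omega$, define $S_Z=(\iden+Z)^{1/2}$ by the binomial series. Estimating the series term by term gives $\norm{S_Z}\leq2$ and $\norm{S_Z-S_{Z'}}_1\leq\norm{Z-Z'}_1$.

\emph{The code.} Let $X\in\scX\cap\Omega$. Since $\Tr X=0$, the operator $S_X$ is a unit vector. The map $K\mapsto KS_X$, from the intertwiners to $\B{\Hil}$, has adjoint $T\mapsto\cT(TS_X)$. It is an isometry, because $\cT(KS_X^2)=K\cE(\iden+X)=K$ by \eqref{eq:module}. Consequently, the recovery map
\[
\cU_X(T)=\cT(TS_X)\oplus\big(T-\cT(TS_X)S_X\big)
\]
is an isometry from $\B{\Hil}$ to $\B{\Hil}\oplus\B{\Hil}$. It depends only on $X$ and $\beta$. For $X\in\scX\setminus\Omega$, we put $S_X=S_0$ and $\cU_X=\cU_0$.

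Prepare a register $L^2(\scX)$ in the Gaussian state $f$ of Lemma~\ref{lemma:fourier}. Controlled on $X$, prepare $m$ copies of $S_X$. Use $\Psi$ once on each copy, and then apply $\cU_X$ to each copy, again controlled on $X$. Including the environments, the resulting wavefunction is
\[
X\longmapsto f(X)\,\xi_X^{\otimes m},\qquad \xi_X=\cU_X(VS_X).
\]
Finally, measure the momentum $p\in\scX$ of the register, and put $\widehat H=dp/m$. The continuous register is only a convenience, since the state fed to the $m$ channels has finite Schmidt rank.

\emph{The analysis.} Substitute $V=V_0+\Delta$. By \eqref{eq:module}, the restriction of $\xi$ to $\scX\cap\Omega$ extends to the holomorphic function $\xi_Z=(V_0\oplus0)+\zeta_Z$ on $\Omega$, where
\[
\zeta_Z=\cT\big(\Delta(\iden+Z)\big)\oplus\Big(\Delta-\cT\big(\Delta(\iden+Z)\big)\Big)S_Z.
\]
We view $\zeta_Z$ as an operator from $\Hil$ to two copies of $\Hil\otimes E$. Since $\cT$ contracts both the operator norm and the trace norm,
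\[
\norm{\zeta_Z}\leq C\gamma,\qquad\norm{\zeta_Z-\zeta_{Z'}}_1\leq C\gamma\norm{Z-Z'}_1.
\]
H\"older's inequality then gives
\begin{equation}\label{eq:zeta}
\big||\zeta_Z|^2-|\zeta_{Z'}|^2\big|\leq\frac{C\gamma^2}{d}\norm{Z-Z'}_1.
\end{equation}
On the other hand, $\cT(V_0)=V_0$, so the cross term is exactly affine in $Z$:
\[
\langle V_0\oplus0,\zeta_Z\rangle=\frac1d\Tr\big[V_0^\dagger\Delta(\iden+Z)\big].
\]
Let $X+iY\in\Omega$ with $X,Y\in\scX$. Then $X\in\Omega$ and $|\xi_X|=1$. By \eqref{eq:H}, we have $\operatorname{Re}\Tr(iV_0^\dagger\Delta Y)=-\Tr(HY)$. Together with \eqref{eq:zeta} and $C\gamma^2\leq\mu$, this yields
\[
|\xi_{X+iY}|^2=1-\frac2d\Tr(HY)+|\zeta_{X+iY}|^2-|\zeta_X|^2\leq\exp\Big(\frac{-2\Tr(HY)+\mu\norm Y_1}{d}\Big).
\]
This is the hypothesis of Lemma~\ref{lemma:fourier}. Hence $\norm{\widehat H-(H-\cE(H))}\leq C\mu$ with probability at least $0.99$. We return $\beta'(b)=e^{-i\widehat H}\beta(b)e^{i\widehat H}$. Since $\cE(H)$ commutes with $\beta(b)$ and $\norm{H-\cE(H)}\leq8\gamma$, the claim follows from \eqref{eq:first-order}.
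\end{proof}

Proposition~\ref{prop:refine} improves the map but leaves its domain unchanged. Mixing lets us improve the domain as well.

\begin{proposition}\label{prop:contract}
There is a universal constant $\eps_0>0$ with the following property. Let $s\geq6t$ and $0<\eps\leq\eps_0$. Suppose that we know a homomorphism $\beta:\scB\to\B{\Hil}$ with $\dist(\alpha_\Phi^s,\beta)\leq\eps$. Then $O(sd^2/\eps)$ uses of $\Phi$ yield a homomorphism $\beta_2$ with $\dist(\alpha_\Phi^s,\beta_2)\leq\eps/6$, with probability at least $0.98$.
\end{proposition}

\begin{proof}
Put $\Psi=\Phi^s$, $\alpha=\alpha_\Phi^s$ and $\theta=1/64$. We apply Proposition~\ref{prop:refine} twice, with $\mu=c\eps$ chosen so that its error is at most $\theta\eps$. In both applications $\gamma=O(\eps)$, so its hypotheses hold if $\eps_0$ is small enough.

The first application gives a homomorphism $\beta_1$ on $\scB$ that is within $\theta\eps$ of $\Psi^*$. Put $\scB_1=\beta_1(\scB)$. The map $\Psi^*-\alpha\circ\cP^*$ vanishes on $\scA$, and its norm is at most $\theta$ by \eqref{eq:mixing}. Since $\dKK(\scA,\scB)\leq\eps$, we obtain
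\begin{equation}\label{eq:contract}
\norm{\beta_1(b)-\alpha(\cP^*(b))}\leq2\theta\eps\norm b\qquad\text{for all }b\in\scB.
\end{equation}
Every contraction in $\scB_1$ is the image of a contraction in $\scB$, so $\scB_1\subseteq_{2\theta\eps}\scA$.

We also have $\norm{\cP^*(b)-b}\leq2\eps\norm b$ on $\scB$, and $\dim\scB=\dim\scA$. Thus $\cP^*:\scB\to\scA$ is a bijection whose inverse has norm at most $2$. Now \eqref{eq:contract} gives $\scA\subseteq_{4\theta\eps}\scB_1$. We conclude that
\[
\dKK(\scA,\scB_1)\leq8\theta\eps.
\]

The algebras $\scB$ and $\scB_1$ are both known, and they are within $2\eps$ of each other. By Theorem~\ref{theorem:christensen}, we can choose a unitary $U$ with $U\scB_1U^\dagger=\scB$ and $\norm{U-\iden}\leq300\eps$. On $\scB_1$, the known homomorphism $\beta_1\circ\Ad_U$ is within $601\eps$ of $\Psi^*$. By \eqref{eq:dist-bound}, its distance from $\alpha$ is at most $602\eps$. A second application of Proposition~\ref{prop:refine} gives a homomorphism $\beta_2$ on $\scB_1$ that is within $\theta\eps$ of $\Psi^*$. By \eqref{eq:dist-bound} again, $\dist(\alpha,\beta_2)\leq9\theta\eps<\eps/6$.
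\end{proof}

\subsubsection{Finding a first estimate}

To start the refinement, we need an estimate of constant accuracy. Process tomography would spend of order $d^4$ uses on this. We instead sample random elements of $\scA$.

Call $w=\oplus_kw_k\otimes\iden_{C_k}$ a \emph{standard Gaussian element} of $\scA$ if the entries of the $w_k$ are independent, circularly symmetric complex Gaussians, with variance $1/d_k$ in block $k$. This distribution is preserved by isomorphisms of algebras. For independent copies $w^{(i)}$ and fixed $b_i\in\scA$, comparing covariances shows that
\begin{equation}\label{eq:gauss-sum}
\sum_ib_iw^{(i)}\sim\Big(\sum_ib_ib_i^\dagger\Big)^{1/2}w,
\end{equation}
where $\sim$ denotes equality in distribution. If $G$ is a standard Gaussian element of $\B{\Hil}$, then \eqref{eq:condexp} gives
\begin{equation}\label{eq:sigma}
\cP^*(G)\sim\sigma w,\qquad\sigma=\bigoplus_k\sigma_k\iden_{D_k\otimes C_k},\qquad\sigma_k^2=\frac{d_k\Tr\delta_k^2}{d}\in[d^{-2},1].
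\end{equation}

With about $d^2$ uses we can only estimate $\cP^*(G)$ to constant accuracy, and this error may be much larger than $\sigma_k$. However, the \emph{component of the error in $\scA$} is small on the scale $\sigma_k$. The signal is therefore masked but not lost, and it can be amplified by iteration, as in the noisy power method \cite{HP}. Different blocks need different amounts of amplification, so we use matrix-valued gains.

\begin{proposition}\label{prop:initial}
Let $1\leq s\leq7t$. Then $O(td^2\Lambda^9)$ uses of $\Phi$ yield a homomorphism $\beta$ with $\dist(\alpha_\Phi^s,\beta)\leq\eps_0/3$, with probability at least $3/4$.
\end{proposition}

\begin{proof}
In Steps 1--3 we use the channel $\Phi^{s_0}$, where $s_0=t\lceil C\Lambda\rceil$. We analyze these steps as if the channel were $\Psi=\Phi^{s_0}\circ\cP$, and we justify this in Step 5. Thus $\Psi^*=\alpha_0\circ\cP^*$, where $\alpha_0=\alpha_\Phi^{s_0}$.

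We say that an event holds \emph{with high probability} if, for any fixed $A$, the constants in it can be chosen so that it fails with probability at most $e^{-A\Lambda}$. Only $O(\Lambda^3)$ such events occur, and their number does not depend on $A$. We fix $A$ so that their failure probabilities sum to at most $0.01$. We use standard net arguments and norm bounds for Gaussian matrices \cite[Chapter 4]{Vershynin}. In particular, a standard Gaussian element has norm at most $C\sqrt\Lambda$ with high probability.

\smallskip\noindent\emph{Step 1: the estimation error.}
For a known matrix $X$, Lemma~\ref{lemma:estimator} returns $\Psi^*(X)+N$ from an expected $2d^2/\eta^2$ uses. We claim that, for any fixed $L$ with $\norm L\leq2$, with high probability,
\begin{equation}\label{eq:noise}
\norm N\leq C\eta\norm X,\qquad\norm{\sigma^{-1}\cP^*(LN)}\leq C\eta\sqrt\Lambda\,\norm X.
\end{equation}
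For the first bound, apply Lemma~\ref{lemma:estimator} with $x=Cd$ to the matrices $\ket u\bra v$, where $u,v$ range over a net of the unit sphere. For the second, take unit vectors $u,v\in D_k$. By \eqref{eq:condexp}, the corresponding matrix element of the $k$-th block of $\cP^*(LN)$ is $\Tr(YN)$, where
\[
Y=(\ket u\bra v\otimes\delta_k)L,\qquad\norm Y_2\leq2(\Tr\delta_k^2)^{1/2}.
\]
Apply the lemma with $x=C(d_k+\Lambda)=O(d)$, and take a union bound over nets in $D_k$ and over $k$. The $k$-th block then has norm at most
\[
C\eta\norm X(\Tr\delta_k^2)^{1/2}\sqrt{(d_k+\Lambda)/d}\leq C\eta\norm X\sigma_k\sqrt\Lambda.
\]

\smallskip\noindent\emph{Step 2: the iteration.}
Put $J=\lceil5\Lambda\rceil+1$. Fix $j\leq J$ and known \emph{gains} $L_1,\ldots,L_{j-1}$ of norm at most $2$. A \emph{run of length $j$} draws independent standard Gaussian elements $G_0,\ldots,G_{j-1}$ of $\B{\Hil}$ and computes
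\[
X_0=G_0,\qquad Y_i=\Psi^*(X_{i-1})+N_i,\qquad X_i=L_iY_i+G_i,
\]
where $Y_i$ is obtained from Lemma~\ref{lemma:estimator}. It stops at $Y_j$, which is its output. Put $\ell_i=\cP^*(L_i)$, and define positive elements of $\scA$ by
\begin{equation}\label{eq:covariance}
\Sigma_1=\alpha_0(\sigma^2),\qquad\Sigma_{i+1}=\alpha_0\big(\ell_i\Sigma_i\ell_i^\dagger+\sigma^2\big).
\end{equation}
Suppose that $\norm{\Sigma_i}\leq3$ for all $i\leq j$ and that $\eta\leq c\Lambda^{-3/2}$. We claim that, with high probability,
\begin{equation}\label{eq:run}
\norm{Y_j-g_j}\leq C\eta\Lambda^{3/2},
\end{equation}
where $g_j\in\scA$ is a function of $G_0,\ldots,G_{j-1}$ and $g_j\sim\Sigma_j^{1/2}w$.

To see this, put $a_i=\cP^*(X_i)$, $w^{(i)}=\sigma^{-1}\cP^*(G_i)$ and $n_i=\sigma^{-1}\cP^*(L_iN_i)$, with $n_0=0$. The module property of $\cP^*$ gives
\[
a_0=\sigma w^{(0)},\qquad a_i=\ell_i\alpha_0(a_{i-1})+\sigma(w^{(i)}+n_i).
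\]
Unrolling this recursion, we find
\[
Y_i=N_i+\sum_{r=0}^{i-1}b_{ir}\,\alpha_0^{i-r}(w^{(r)}+n_r),\qquad\sum_rb_{ir}b_{ir}^\dagger=\Sigma_i,
\]
with coefficients $b_{ir}\in\scA$ that do not depend on the run. Let $g_i=\sum_rb_{ir}\alpha_0^{i-r}(w^{(r)})$. Then $g_i\sim\Sigma_i^{1/2}w$ by \eqref{eq:gauss-sum}, and the operator Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:run-error}
\norm{Y_i-g_i}\leq\norm{N_i}+\sqrt{3J}\max_{r<i}\norm{n_r}.
\end{equation}

With high probability, \eqref{eq:noise} holds at every step, by conditioning on the earlier steps, and $2\norm{g_i}+\norm{G_i}+2\leq K\sqrt\Lambda$ for all $i<j$, with a constant $K$ and $g_0=0$. If $\norm{X_r}\leq K\sqrt\Lambda$ for all $r<i$, then \eqref{eq:noise} and \eqref{eq:run-error} give $\norm{Y_i-g_i}\leq CK\eta\Lambda^{3/2}\leq1$. For $i<j$, this in turn gives $\norm{X_i}\leq K\sqrt\Lambda$. Induction proves \eqref{eq:run}.

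\smallskip\noindent\emph{Step 3: choosing the gains.}
For $j=1,\ldots,J-1$ in turn, perform $R_0=\lceil C\Lambda\rceil$ fresh runs of length $j$. Take $\eta=c\Lambda^{-3/2}$, so that the error in \eqref{eq:run} is at most $10^{-3}$. Let $\widehat\Sigma_j$ be the average of $Y_jY_j^\dagger$ over these runs, and put
\[
L_j=(\widehat\Sigma_j+\tfrac14\iden)^{-1/2}.
\]
Then $\norm{L_j}\leq2$. Suppose inductively that $\norm{\Sigma_i}\leq3$ for $i\leq j$; this holds for $j=1$.

In block $k$, the average of $R_0$ independent copies of $ww^\dagger$ is a normalized Wishart matrix with $R_0d_k$ degrees of freedom. We choose $R_0$ so that this average is within $10^{-3}$ of $\iden$ in all blocks, except with probability $1/(100J)$. The average of $g_jg_j^\dagger$ is then within $3\cdot10^{-3}$ of $\Sigma_j$. By Cauchy--Schwarz and \eqref{eq:run}, it is within $5\cdot10^{-3}$ of $\widehat\Sigma_j$. Hence $\norm{\widehat\Sigma_j-\Sigma_j}\leq1/80$.

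The map $T\mapsto T^{-1/2}$ is $4$-Lipschitz on $\{T\geq\frac14\iden\}$, as its resolvent integral shows. Thus $L_j$ is within $1/20$ of $(\Sigma_j+\frac14\iden)^{-1/2}$. The latter belongs to $\scA$, so the same holds for $\ell_j$. Therefore
\[
\ell_j=(\iden+e_j)(\Sigma_j+\tfrac14\iden)^{-1/2},\qquad\norm{e_j}\leq0.1.
\]
Let $\lambda_j$ be the least eigenvalue of $\Sigma_j$. By \eqref{eq:covariance},
\[
\norm{\Sigma_{j+1}}\leq1.21+1\leq3,\qquad\lambda_{j+1}\geq\frac{0.81\,\lambda_j}{\lambda_j+1/4}\geq\min\{1.6\lambda_j,\tfrac14\}.
\]
This completes the induction. Since $\lambda_1\geq d^{-2}$, we reach $\frac14\iden\leq\Sigma_J\leq3\iden$.

\smallskip\noindent\emph{Step 4: from samples to an algebra.}
Let $R=O(\Lambda)$ and $\kappa=C\Lambda^{3/2}$ be as in Lemma~\ref{lemma:generation}, and put $\omega=\eps_0/(144\kappa)$. Perform $R$ fresh runs of length $J$ with $\eta=c\omega\Lambda^{-3/2}$, and add each output to its adjoint. By \eqref{eq:run}, this gives known matrices $y_1,\ldots,y_R$ with $\norm{y_r-h_r}\leq2\omega$. Conditionally on the gains, the $h_r\in\scA$ are independent copies of $\Sigma_J^{1/2}w+w^\dagger\Sigma_J^{1/2}$.

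Next, apply Lemma~\ref{lemma:estimator} to the channel $\Phi^s$ and to each $y_r$, with $\eta=c\omega\Lambda^{-1/2}$. Since $\norm{y_r}\leq C\sqrt\Lambda$, this gives, with high probability, matrices $z_r$ within $\omega$ of $(\Phi^s)^*(y_r)$. Consequently,
\[
\norm{y_r\oplus z_r-h_r\oplus\alpha_\Phi^s(h_r)}\leq3\omega.
\]

Call a homomorphism $\beta$ \emph{admissible} if $\Gamma(\beta)$ contains elements $x_1,\ldots,x_R$ with $\norm{x_r-y_r\oplus z_r}\leq3\omega$ and
\begin{equation}\label{eq:admissible}
\min_{Z'\in\Gamma(\beta)'}\norm{Z-Z'}\leq\kappa\max_r\norm{[x_r,Z]}\qquad\text{for all }Z\in\B{\Hil\oplus\Hil}.
\end{equation}
This property depends only on $\beta$ and the data. We return any admissible $\beta$. Lemma~\ref{lemma:generation}, applied to the algebra $\Gamma(\alpha_\Phi^s)\cong\scA$, shows that $\alpha_\Phi^s$ is admissible, except with a further probability $0.01$.

Let $\beta_1$ and $\beta_2$ both be admissible, and let $u\in\Gamma(\beta_1)'$ be unitary. Then $u$ commutes with the elements $x_r$ for $\beta_1$, so its commutators with those for $\beta_2$ have norm at most $12\omega$. By \eqref{eq:admissible}, $u$ is within $12\kappa\omega$ of $\Gamma(\beta_2)'$. Hence $\norm{uxu^\dagger-x}\leq24\kappa\omega$ for every contraction $x\in\Gamma(\beta_2)$. The Haar average of $uxu^\dagger$ lies in $\Gamma(\beta_1)$, so $\Gamma(\beta_2)\subseteq_{24\kappa\omega}\Gamma(\beta_1)$. By symmetry, $\dist(\beta_1,\beta_2)\leq48\kappa\omega=\eps_0/3$.

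\smallskip\noindent\emph{Step 5: the cost.}
Step 3 calls Lemma~\ref{lemma:estimator} $O(\Lambda^3)$ times with $\eta^{-2}=O(\Lambda^3)$. The runs in Step 4 call it $O(\Lambda^2)$ times with $\eta^{-2}=O(\Lambda^6)$. So the expected number of uses of $\Phi^{s_0}$ is $O(d^2\Lambda^8)$. The random numbers of uses in Lemma~\ref{lemma:estimator} do not depend on the channel. By \eqref{eq:mixing}, replacing $\Phi^{s_0}$ by $\Phi^{s_0}\circ\cP$ therefore changes the probability of any event by at most $O(d^2\Lambda^8)2^{-s_0/t}$. This is at most $0.01$ if the constant in $s_0$ is large enough.

Computing the $z_r$ takes an expected $O(sd^2\Lambda^5)$ further uses of $\Phi$, so the expected total is $O(td^2\Lambda^9)$. We abort if the total exceeds $100$ times its expectation. All the failure probabilities sum to less than $1/4$.
\end{proof}

\subsubsection{Combining the two stages}

\begin{proof}[Proof of Theorem~\ref{theorem:learning}]
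Fix $s\in\{6t,6t+1\}$. By Proposition~\ref{prop:initial} and the majority trick, $O(td^2\Lambda^9)$ uses give an estimate of $\alpha_\Phi^s$ with accuracy $\eps_0$, except with probability $1/16$.

We then halve the error repeatedly, with a schedule like that of \cite{HKOT}. Put $\eps_j=2^{-j}\eps_0$, and let $M\geq0$ be the least integer with $\eps_M\leq\eps/6$. In round $j=1,\ldots,M$, repeat Proposition~\ref{prop:contract} $O(M-j+1)$ times and use the majority trick. This improves the accuracy from $\eps_{j-1}$ to $\eps_j$, except with probability $2^{j-M}/32$. The total cost of these rounds is
\[
\sum_{j=1}^MO\Big(\frac{(M-j+1)\,td^2}{\eps_j}\Big)=O\Big(\frac{td^2}{\eps}\Big).
\]
With probability at least $7/8$, we obtain $\beta_s$ with $\dist(\alpha_\Phi^s,\beta_s)\leq\eps/6$.

Do this for both values of $s$. Return any algebra $\scB$ and automorphism $\beta$ of $\scB$ such that $\dist(\beta^s,\beta_s)\leq\eps/6$ for both values. With probability at least $3/4$, the true pair is a valid choice, and every valid choice satisfies $\dist(\alpha_\Phi^s,\beta^s)\leq\eps/3$ for both values.

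Now put $s=6t$, and let $b\in\scB$ be a contraction. There are contractions $a,a'\in\scA$ such that the four differences
\[
a-b,\qquad\alpha_\Phi^{s+1}(a)-\beta^{s+1}(b),\qquad a'-\beta(b),\qquad\alpha_\Phi^s(a')-\beta^{s+1}(b)
\]
have norm at most $\eps/3$. As $\alpha_\Phi$ is isometric, $\norm{\alpha_\Phi(a)-a'}\leq2\eps/3$. Hence $\norm{\alpha_\Phi(a)-\beta(b)}\leq\eps$. The same argument applies with the two pairs exchanged, so $\dist(\alpha_\Phi,\beta)\leq\eps$.
\end{proof}

\subsection{Optimality}

The lower bound is a reduction from unitary tomography. We use the following result \cite[Theorem 1.2]{HKOT}. Learning the channel $\Ad_Z$ of an unknown unitary $Z$ in dimension $D$, to diamond-norm error less than $\eps<1/8$ and with probability $2/3$, requires $\Omega(D^2/\eps)$ queries. This holds even with access to controlled-$Z$ and controlled-$Z^\dagger$.

\begin{theorem}\label{theorem:lower}
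Let $d\geq2$ and $t\geq1$ be integers, and let $0<\eps\leq1/200$. Suppose that an adaptive strategy with $n$ uses returns, with probability at least $3/4$, an algebra $\scB$ with $\dKK(\scA_\Phi,\scB)\leq\eps$, for every unital self-adjoint channel $\Phi$ with $\tmix(\Phi)\leq t$. Then $n\geq c\,td^2/\eps$. For $t=1$, the bound holds even if $\Phi$ is also promised to be idempotent.
\end{theorem}

\begin{proof}
For a Hermitian unitary $W$, define
\[
\cP_W=\tfrac12(\id+\Ad_W),\qquad\Phi_W=\big(1-\tfrac1t\big)\id+\tfrac1t\cP_W.
\]
The channel $\Phi_W$ is unital and self-adjoint, and it is idempotent if $t=1$. Its peripheral projection is $\cP_W$, and its peripheral algebra is $\{W\}'$. Since $\Phi_W^t-\cP_W=(1-1/t)^t(\id-\cP_W)$ and $\norm{\id-\cP_W}_\diamond\leq1$, its mixing time is at most $t$.

We first treat bounded $d$. Take $W=\operatorname{diag}(-1,1,\ldots,1)$, and let $W'$ be its conjugate by a rotation through the angle $2\eps$ in the first two coordinates. Then $\dKK(\{W\}',\{W'\}')\geq\frac12\norm{[W,W']}=\sin4\eps>2\eps$, so the strategy distinguishes $\Phi_W$ from $\Phi_{W'}$. Since $\norm{\Phi_W-\Phi_{W'}}_\diamond=O(\eps/t)$, we get $n\geq ct/\eps$. We may therefore assume that $d$ is larger than any given constant.

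Put $D=\lfloor d/2\rfloor$. For a unitary $Z$ in dimension $D$, let
\[
W_Z=\begin{pmatrix}0&Z^\dagger\\Z&0\end{pmatrix},
\]
extended by a diagonal entry $1$ if $d$ is odd. One application of $W_Z$ takes one controlled-$Z$ and one controlled-$Z^\dagger$. A use of $\Phi_{W_Z}$ applies $W_Z$ with probability $1/(2t)$. By Markov's inequality, we can simulate the strategy with $12n/t$ queries, except with probability $1/12$. So with probability at least $2/3$ we obtain an algebra $\scB$ within $\eps$ of $\{W_Z\}'$.

Return any unitary $\widehat Z$ for which $\{W_{\widehat Z}\}'$ is within $\eps$ of $\scB$. For every unitary $x$ in dimension $D$, the contraction $x\oplus ZxZ^\dagger$, padded with a zero if necessary, commutes with $W_Z$. Its commutator with $W_{\widehat Z}$ thus has norm at most $4\eps$, which gives $\norm{[Z^\dagger\widehat Z,x]}\leq4\eps$. Averaging over $x$ shows that $Z^\dagger\widehat Z$ is within $4\eps$ of a scalar, and hence within $8\eps$ of a phase. Therefore $\norm{\Ad_Z-\Ad_{\widehat Z}}_\diamond<17\eps<1/8$, and $12n/t\geq cD^2/\eps$.
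\end{proof}

\begin{remark}\label{remark:faithful}
Faithfulness cannot be dropped. Consider the qutrit channel that measures in the computational basis, keeps the outcomes $0$ and $1$, and sends the outcome $2$ to $0$ with probability $p$ and to $1$ otherwise. It is idempotent, and the image of its adjoint is spanned by $\iden$ and $\operatorname{diag}(1,0,p)$. Each use can be simulated with one toss of a coin of bias $p$. Learning this image to accuracy $\eps$ therefore takes $\Omega(1/\eps^2)$ uses.
\end{remark}

\section{Application}\label{sec:application}

By Theorem~\ref{theorem:christensen}, an estimate of accuracy $\eps<1/100$ is conjugate to $\scA_\Phi$ by a unitary within $150\eps$ of the identity. In particular, $O(td^2\log^9d)$ uses determine all the block dimensions in \eqref{eq:structure} exactly. We describe two further consequences.

\subsection{Tomography of idempotent channels}

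\begin{corollary}
Let $\eps\in(0,1)$. An unknown unital idempotent channel on $\B{\Hil}$ can be learned to diamond-norm error $\eps$, with probability at least $3/4$, from $O(d^2/\eps+d^2\log^9d)$ uses. If $\eps\leq1/400$, then $\Omega(d^2/\eps)$ uses are necessary.
\end{corollary}

\begin{proof}
Such a channel $\cP$ is faithful, has mixing time $1$, and equals the trace-preserving conditional expectation onto $\scA_\cP$. Apply Theorem~\ref{theorem:learning} with accuracy $\eps/600$, and return the trace-preserving conditional expectation onto $\scB$. By Theorem~\ref{theorem:christensen}, it equals $\Ad_U\circ\cP\circ\Ad_{U^\dagger}$ for a unitary with $\norm{U-\iden}\leq\eps/4$. Its error is thus at most $\eps$.

Conversely, given an estimate with error $\eps$, choose a unital idempotent channel $\cQ$ within $\eps$ of it. As in the proof of Theorem~\ref{theorem:binary}, $\dKK(\scA_\cP,\scA_\cQ)\leq\norm{\cP-\cQ}_\diamond\leq2\eps$. Now Theorem~\ref{theorem:lower} applies.
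\end{proof}

This class contains dephasing in an unknown basis, depolarization of an unknown tensor factor, and twirling over an unknown compact group of unitaries. Its members can be entanglement breaking and can have Kraus rank of order $d^2$. For a faithful idempotent channel that is not unital, the states $\delta_k$ must also be learned. Theorem~\ref{theorem:binary} with $\dKK=0$ shows that they do not admit Heisenberg scaling.

\subsection{GNS-symmetric channels}

A channel $\Phi$ is \emph{GNS-symmetric} with respect to a full-rank invariant state $\tau$ if $\Tr(\Phi^*(X)Y\tau)=\Tr(X\Phi^*(Y)\tau)$ for all $X,Y$. Its spectrum is then real, so $\alpha_\Phi^2=\id$. Let $\mu_\Phi$ be the largest modulus of a non-peripheral eigenvalue, or $0$ if there is none. Let $C_\Phi=\sum_k\Tr\delta_k^{-1}$, which Singh and Bergh identify as the completely bounded Pimsner--Popa index of $\cP_\Phi$ \cite[Section 3]{SB}. We use the mixing estimate recalled in \cite[Section 4.1]{SB}: if $l\geq1$ and $\mu_\Phi^{2l}C_\Phi<1$, then the map
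\begin{equation}\label{eq:cp-order}
\Phi^{2l}-(1-\mu_\Phi^{2l}C_\Phi)\cP_\Phi
\end{equation}
is completely positive.

\begin{corollary}
Let $\Phi$ be an unknown GNS-symmetric channel, with known bounds $\mu_\Phi\leq\mu\in(0,1)$ and $C_\Phi\leq I$. Let $\eps\in(0,1)$. Then
\[
O\bigg(\Big(1+\frac{\log(4I)}{\log(1/\mu)}\Big)\,d^2\Big(\frac1\eps+\log^9d\Big)\bigg)
\]
uses suffice to find, with probability at least $3/4$, an algebra $\scB$ with $\dKK(\scA_\Phi,\scB)\leq\eps$. This algebra is protected uniformly in time:
\[
\norm{(\Phi^{2l})^*(b)-b}\leq2\eps\norm b\qquad\text{for all }b\in\scB\text{ and all }l\geq1.
\]
\end{corollary}

\begin{proof}
If $\mu^{2l}I\leq1/4$, then \eqref{eq:cp-order} shows that $\Phi^{2l}=\frac34\cP_\Phi+\frac14\Phi'$ for a channel $\Phi'$. As $\Phi^{2l}\circ\cP_\Phi=\cP_\Phi$, it follows that $\tmix(\Phi)\leq2+\log(4I)/\log(1/\mu)$. The first claim now follows from Theorem~\ref{theorem:learning}. The second holds because $(\Phi^{2l})^*$ is a contraction that fixes every element of $\scA_\Phi$.
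\end{proof}

\begin{remark}
Theorem~\ref{theorem:learning} also covers a quantum Markov semigroup $(\Phi_T)_{T\geq0}$ with a full-rank invariant state, with or without detailed balance. If we know a time $T>0$ with $\tmix(\Phi_T)=1$, then the peripheral algebra can be learned in total evolution time $O(Td^2(1/\eps+\log^9d))$. The evolution is only interrupted at multiples of $T$, so no fast control is needed.
\end{remark}

\appendix
\section*{Appendices}
\addcontentsline{toc}{section}{Appendices}

\section{Fourier sampling}

Let $\cE$ be as in \eqref{eq:twirls}. Let $\scX$ be the space of Hermitian matrices in its kernel, with inner product $\Tr(XY)$, and let $\Omega$ be as in \eqref{eq:Omega}. The orthogonal projection from the Hermitian matrices onto $\scX$ is $\Pi=\id-\cE$. It has norm at most $2$ for both the operator norm and the trace norm. Measuring the \emph{momentum} of a vector-valued wavefunction $F$ on $\scX$ returns $p\in\scX$ with density proportional to $|\int e^{-i\Tr(pX)}F(X)\,dX|^2$.

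\begin{lemma}\label{lemma:fourier}
Let $K$ be a large enough universal integer, and let $f\in L^2(\scX)$ be the positive unit vector proportional to $\exp(-Kd\Tr(X^2)/4)$. Let $H$ be Hermitian, $\mu\in(0,1]$ and $m=\lceil d^2/\mu\rceil$. Let $(\xi_X)_{X\in\scX}$ be a measurable family of unit vectors in a finite-dimensional Hilbert space. Suppose that its restriction to $\scX\cap\Omega$ extends holomorphically to $\Omega$, with
\begin{equation}\label{eq:growth}
|\xi_{X+iY}|^2\leq\exp\Big(\frac{-2\Tr(HY)+\mu\norm Y_1}{d}\Big).
\end{equation}
Then the momentum $p$ of $X\mapsto f(X)\xi_X^{\otimes m}$ satisfies $\norm{dp/m-\Pi(H)}\leq C\mu$ with probability at least $0.99$.
\end{lemma}

\begin{proof}
The shifted variable $q=p-m\Pi(H)/d$ is distributed as the momentum of
\[
F(X)=e^{-im\Tr(HX)/d}f(X)\xi_X^{\otimes m}.
\]
It suffices to show that $\norm q\leq Cd$ with probability at least $0.99$.

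Under the density $f^2$, the matrix $X$ is distributed as $\Pi(W)/\sqrt{Kd}$, where $W$ is a Hermitian matrix with density proportional to $e^{-\Tr(W^2)/2}$. By the standard tail bound for $\norm W$, we can fix $K\geq5$ so that
\begin{equation}\label{eq:gauss-tail}
\int_{\norm X>1/8}f(X)^2\,dX\leq e^{-10d}.
\end{equation}
The function $F$ extends holomorphically from $\scX\cap\Omega$ to $\Omega$. The phase factor cancels the first term in the exponent of \eqref{eq:growth}, and $m\mu\leq2d^2$. Therefore
\begin{equation}\label{eq:F-growth}
|F(X+iY)|^2\leq f(X)^2\exp\big(Kd\norm Y_2^2/2+2d\norm Y_1\big)\qquad\text{on }\Omega.
\end{equation}

Fix a unit vector $v\in\Hil$, and put $Y=\Pi(\ket v\bra v)/16$. Then $\norm Y_1\leq1/8$. Let $\partial$ be the derivative along $Y$, and put $k=Kd$. If $\norm X\leq5/16$, then $X+zY\in\Omega$ for all complex $z$ with $|z|\leq1$. Cauchy's formula and \eqref{eq:F-growth} give
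\begin{equation}\label{eq:cauchy}
|\partial^jF(X)|\leq j!\,e^kM(X),\qquad M(X)=\frac1{2\pi}\int_0^{2\pi}f(X+Y\cos\vartheta)\,d\vartheta.
\end{equation}
By translation invariance, $\norm M_{L^2}\leq1$.

We localize $F$ with a cutoff of Ehrenpreis type \cite[Chapter 1]{Hormander}. Let $\phi$ be the convolution of $k+2$ centered uniform densities of width $1/(k+2)$. Then $\phi$ is a $C^k$ probability density supported in $[-\frac12,\frac12]$. Placing each derivative on a different factor gives $\norm{\phi^{(j)}}_{L^1}\leq(2k+4)^j\leq(6k)^j$ for $j\leq k$. Define
\[
\chi(X)=\int\phi(x)\,\mathbf 1\big[\norm{X-xY}\leq\tfrac14\big]\,dx.
\]
Then $0\leq\chi\leq1$, with $\chi=1$ for $\norm X\leq1/8$ and $\chi=0$ for $\norm X>5/16$. Along every line parallel to $Y$, the function $\chi$ is $C^k$, and $|\partial^j\chi|\leq(6k)^j$. The Leibniz rule and \eqref{eq:cauchy} yield
\[
\norm{\partial^k(\chi F)}_{L^2}\leq e^k\sum_{j=0}^k\binom kj(6k)^jk^{k-j}=(7ek)^k.
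\]
By Plancherel's theorem, the Fourier transform of $\chi F$ has $L^2$ norm at most $e^{-k}$ on the set $\{|\Tr(qY)|>7e^2k\}$. By \eqref{eq:gauss-tail}, $\norm{F-\chi F}_{L^2}\leq e^{-5d}$. Since $q\in\scX$, we have $\Tr(qY)=\bra vq\ket v/16$, and so
\[
\Pr\big[|\bra vq\ket v|>112e^2Kd\big]\leq(e^{-Kd}+e^{-5d})^2\leq4e^{-10d}.
\]
Take a union bound over a $1/4$-net of the unit sphere with at most $9^{2d}$ points. It follows that $\norm q\leq224e^2Kd$, except with probability $4\cdot81^de^{-10d}<0.01$.
\end{proof}

\section{Auxiliary lemmas}

An operator-norm estimate of $\Psi^*(X)$ from $O(d^2/\eta^2)$ uses is available from \cite{MB}. We also need to control the error in each fixed direction. For this we use a Poissonized variant of the unbiased estimator of \cite{PSTW}. It relies on the \emph{random purification channel} of Tang, Wright and Zhandry \cite{TWZ}, \cite[Theorem 1.1]{PSTW}. For all $\nu$ and $D$, this channel maps $\rho^{\otimes\nu}$, for any state $\rho$ on $\C^D$, to $\nu$ copies of a single Haar-random purification of $\rho$ in $\C^D\otimes\C^D$.

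\begin{lemma}\label{lemma:estimator}
Let $\Psi$ be an unknown channel on $\B{\Hil}$, let $X$ be a known matrix, and let $\eta\in(0,1]$. There is a strategy, with a Poisson number of uses of mean $2d^2/\eta^2$, that returns a matrix $\Psi^*(X)+N$ with the following property. For every fixed matrix $Y$ and every $x>0$,
\[
\Pr\Big[|\Tr(YN)|>C\eta\norm X\norm Y_2\big(\sqrt{x/d}+x/d\big)\Big]\leq Ce^{-x}.
\]
\end{lemma}

\begin{proof}
Split $X$ and $Y$ into real and imaginary parts, and rescale. It suffices to treat Hermitian $X$ and $Y$ with $\norm X\leq1$, using $n=d^2/\eta^2$ uses on average. Put $M=\Psi^*(X)$. Send half of a maximally entangled state through $\Psi$, and measure the output with the effects $(\iden\pm X)/2$. The outcome and the reference are left in the state
\[
\rho=\frac1{2d}\big[(\iden+M^{\mathsf T})\oplus(\iden-M^{\mathsf T})\big]
\]
on $\C^{2d}$. Note that $\norm\rho\leq1/d$.

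Prepare a Poisson number of copies of $\rho$, with mean $n$, and apply the random purification channel. The purification has coefficient matrix $\sqrt\rho\,U$, where $U$ is Haar random. In the bosonic Fock space, a Poisson number of copies of a pure state is a coherent state with a uniformly random phase. Here its amplitude is $\sqrt n\sqrt\rho\,U$, where we absorb the phase into $U$. Heterodyne measurement therefore returns
\[
\Xi=\sqrt n\sqrt\rho\,U+g,
\]
where $g$ is a $2d\times2d$ matrix of independent complex Gaussians of variance $1$, independent of $U$. Put $\widehat\rho=(\Xi\Xi^\dagger-2d\iden)/n$. Then
\[
\widehat\rho-\rho=\frac{\sqrt\rho\,Ug^\dagger+gU^\dagger\sqrt\rho}{\sqrt n}+\frac{gg^\dagger-2d\iden}{n}.
\]

Take the trace of this identity against a Hermitian matrix $Y'$. The first term gives a centered Gaussian of variance $2\Tr(\rho Y'^2)/n\leq2\norm{Y'}_2^2/(nd)$. The second is distributed as $n^{-1}\sum_{i,j}y_i(|g_{ij}|^2-1)$, where the $y_i$ are the eigenvalues of $Y'$. The Gaussian tail bound and Bernstein's inequality \cite[Chapter 2]{Vershynin} give
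\[
|\Tr[Y'(\widehat\rho-\rho)]|\leq C\norm{Y'}_2\Big(\sqrt{\frac{x}{nd}}+\frac{\sqrt{dx}+x}{n}\Big),
\]
except with probability $Ce^{-x}$. We return $(2d\widehat\rho_{11}-\iden)^{\mathsf T}$, where $\widehat\rho_{11}$ is the first diagonal block. The claim follows on taking $Y'=2d\,Y^{\mathsf T}\oplus0$ and substituting $n=d^2/\eta^2$.
\end{proof}

Generic elements determine a matrix algebra, a fact used for instance in \cite{WBJ}. The next lemma is a version that is stable in operator norm.

\begin{lemma}\label{lemma:generation}
There are $R=\lceil C\Lambda\rceil$ and $\kappa=C\Lambda^{3/2}$ with the following property. Let $\scA$ be an algebra on a space of dimension at most $2d$, and let $\Sigma\in\scA$ satisfy $\frac14\iden\leq\Sigma\leq3\iden$. Let $h_1,\ldots,h_R$ be independent copies of $h=\Sigma^{1/2}w+w^\dagger\Sigma^{1/2}$, where $w$ is a standard Gaussian element of $\scA$. Then, with probability at least $0.99$, we have $\max_r\norm{h_r}\leq C\sqrt\Lambda$ and
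\[
\min_{Z'\in\scA'}\norm{Z-Z'}\leq\kappa\max_r\norm{[h_r,Z]}\qquad\text{for all operators }Z.
\]
\end{lemma}

\begin{proof}
Let $\cE$ be the trace-preserving conditional expectation onto $\scA'$. The map $\ad_h=[h,\,\cdot\,]$ is self-adjoint for the Hilbert--Schmidt inner product, and it vanishes on $\scA'$. A computation in each block gives
\[
\E[wZw^\dagger]=\E[w^\dagger Zw]=\cE(Z),\qquad\E[wZw]=0.
\]
Hence $\E\ad_{w+w^\dagger}^2=4(\id-\cE)$. By \eqref{eq:gauss-sum}, increasing $\Sigma$ adds an independent centered term to $h$, so $\E\ad_h^2$ is monotone in $\Sigma$. Therefore
\[
\id-\cE\leq\E\ad_h^2\leq12\,(\id-\cE).
\]

Write $\ad_h=\sum_ix_iA_i$, with self-adjoint $A_i$ and independent real standard Gaussians $x_i$. Wick's formula expresses $\E\ad_h^4$ as a sum over three pairings. By Cauchy--Schwarz, each has norm at most $\norm{\sum_iA_i^2}^2\leq144$. So $\norm{\E\ad_h^4}\leq432$. With $\lambda=1/864$, it follows that, on the kernel of $\cE$,
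\[
\E\,e^{-\lambda\ad_h^2}\leq1-\lambda+216\lambda^2\leq e^{-3\lambda/4}.
\]
Put $\mathcal G=R^{-1}\sum_r\ad_{h_r}^2$. The matrix Laplace transform bound \cite{AW} shows that $\mathcal G\geq\frac12(\id-\cE)$, except with probability $4d^2e^{-\lambda R/4}$. This is at most $0.005$ for a suitable $R=\lceil C\Lambda\rceil$. The Gaussian norm bound gives $\max_r\norm{h_r}\leq C\sqrt\Lambda$, again except with probability $0.005$.

Assume that both events hold. Subtracting $\cE(Z)$, we may assume that $\cE(Z)=0$. Then
\[
\norm{e^{-\Lambda\mathcal G}(Z)}\leq e^{-\Lambda/2}\norm Z_2\leq\frac{\sqrt{2d}}{\sqrt{8d}}\norm Z=\frac12\norm Z.
\]
The map $-\mathcal G$ is a Lindblad generator with Hermitian jump operators, so $e^{-x\mathcal G}$ contracts the operator norm for $x\geq0$. Consequently,
\[
\frac12\norm Z\leq\norm{Z-e^{-\Lambda\mathcal G}(Z)}\leq\Lambda\norm{\mathcal G(Z)}\leq2\Lambda\max_r\norm{h_r}\,\max_r\norm{[h_r,Z]}.\qedhere
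\]
\end{proof}

\end{document}
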